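\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\bfpar}[1]{\medskip\noindent\textbf{#1}\textemdash}
\newcommand{\itpar}[1]{\medskip\noindent\textit{#1}\textemdash}

\title{Information bottleneck theory of Gaussian regression with random inputs: the exact high-dimensional frontier for rotationally invariant designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many bits of its training set must a model memorize in order to learn? For linear regression with a Gaussian prior and Gaussian noise, the information bottleneck gives an exact answer when the inputs are fixed, and hence free to store. Here we solve the problem when the inputs are random and count as data. We let the sample size $N$ and dimension $P$ grow in proportion and measure memorization on the scale $P^2$. Under a moment condition on the inputs, we show that every learning algorithm is matched, up to lower-order terms, by one that reports a Gaussian belief. For rotationally invariant inputs with a bounded limiting spectrum, we then obtain the whole optimal frontier as a variational formula for a spherical integral. For standard Gaussian inputs the frontier is explicit in two regimes. When $N/P>1$ and the relevance is high enough, it is a difference of two free entropies. When $N/P<1$ and the noise tends to zero, each relevant bit beyond those of a rounded ridge estimate costs asymptotically $P-N$ memorized bits. As a result, the leading low-noise term of the memorization at a fixed relevance level peaks at $N=P/2$ and vanishes at the interpolation threshold $N=P$.
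\end{abstract}

\section{Information bottleneck}

A fitted model holds two kinds of information. Some of its bits describe the process that generated the data, and the rest describe accidents of one training set. The information bottleneck (IB) asks how few bits of the second kind suffice for a given number of the first~\cite{tishby}. Let $W$ be the generative model, $S$ the training data and $T$ the output of a learning algorithm, by which we mean any Markov kernel $Q_{T|S}$ into a standard Borel space. The IB problem is
\begin{equation}\label{eq:ib}
\inf\nolimits_{Q_{T|S}}\ I(T;S\mid W)-(\gamma-1)\,I(T;W),
\end{equation}
where $I(T;W)$ is the \emph{relevant information} and $I(T;S\,|\,W)$ is the \emph{residual information}.

Ngampruetikorn and Schwab~\cite{ns} solved this problem for high-dimensional linear regression. They found that the optimal residual information is proportional to the dimension and peaks near the interpolation threshold, and they asked how closely this peak is tied to double descent~\cite{belkin}. Their solution assumes a fixed design. Whoever reads the model then knows the inputs, all random variables are jointly Gaussian, and the Gaussian IB applies~\cite{chechik}. In supervised learning, however, the inputs are usually part of the training set, and a model that needs them has to store them. The pair $(S,W)$ is then far from Gaussian.

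The same problem arises in communication over a fading channel that is known to a relay but not to the receiver. For its complex-valued version, Xu, Yang, Caire and Shamai~\cite{xu} give several achievable schemes and a converse that reveals the channel matrix for free. In learning theory, lower bounds on memorization are known for certain classification problems, up to constant or logarithmic factors~\cite{brown,feldman}. Quadratic memory requirements are known for streaming linear problems~\cite{sharan,dagan}. Closest to our setting is the replica bound of Ref~\cite{openai} for noiseless Gaussian measurements in dimension $P$. It shows that, under a uniform prior, a message of entropy $H$ carries $O(H/P+P)$ nats about the signal beyond an independent projection. This identifies an exchange rate of order $P$, but the additive term has the same order as all the relevant information in noisy data. None of these results determines the frontier.

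Here we determine the frontier on the scale $P^2$. We first reduce the optimization over all algorithms to the compression of one matrix, the posterior covariance (Sec~\ref{sec:beliefs}). For rotationally invariant inputs we solve this compression problem in the high-dimensional limit and exhibit an optimal algorithm (Sec~\ref{sec:frontier}). For standard Gaussian inputs we evaluate the solution in closed form at high relevance in the underparametrized regime, and at low noise in the overparametrized regime (Sec~\ref{sec:gauss}). The second evaluation shows that the peak in residual information need not lie near the interpolation threshold.

\subsection{Generative model}

\bfpar{Linear map}The training data $S=(X,Y)$ consist of inputs $X=(x_1,\dots,x_N)\in\mathbb R^{P\times N}$ and responses $Y\in\mathbb R^N$, with
\begin{equation}
W\sim\cN(0,I_P),\qquad Y\mid X,W\sim\cN\big(\omega X\tran W/\sqrt P,\ \sigma^2I_N\big),
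\end{equation}
where $\omega,\sigma>0$. Up to a rescaling of $W$, this is the model of Ref~\cite{ns}.

\bfpar{Random design}The matrix $X$ is random and independent of $W$. The posterior of $W$ is $\cN(m,C)$, where
\begin{equation}
C=(I_P+\Psi/\lambda)^{-1},\qquad \Psi=XX\tran/N,\qquad \lambda=\frac{P\sigma^2}{N\omega^2},
\end{equation}
and $m$ is the optimally tuned ridge estimate. The available relevant information is $I(S;W)=-\frac12\EE\ln\det C$. All information is measured in nats, and $\|\cdot\|$ denotes the Euclidean or operator norm.

\subsection{Information frontier}

It is convenient to track the relevant information that an algorithm loses,
\[
L(T)=I(S;W)-I(T;W)=I(S;W\mid T).
\]
We define the frontier and its Lagrangian by
\begin{align}
R_P(\ell)&=P^{-2}\inf\{I(T;S\mid W):L(T)\le\ell P\},\\
F_P(g)&=P^{-2}\inf\{I(T;S\mid W)+gP\,L(T)\}.\label{eq:FP}
\end{align}
Equation~\eqref{eq:FP} is the IB problem~\eqref{eq:ib} at $\gamma=1+gP$. The \emph{relevance level} $\mu=I(T;W)/I(S;W)$ of Ref~\cite{ns} corresponds to $\ell=(1-\mu)I(S;W)/P$. Since $X$ is independent of $W$, any information about the inputs is residual:
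\begin{equation}\label{eq:inputs}
I(T;X)\le I(T;X\mid W)\le I(T;S\mid W).
\end{equation}

\section{Gaussian beliefs}\label{sec:beliefs}

The law of $W$ given $T$ is a mixture of Gaussian posteriors. Such a mixture can have much less entropy than a Gaussian of the same covariance, so second moments do not bound the relevant information from above. Our first result removes this obstacle. An algorithm gains nothing, to leading order, by inducing non-Gaussian beliefs.

The cost of reporting a covariance $M$ in place of $C$ is Stein's loss,
\begin{equation}
d(C,M)=\KL\big(\cN(0,C)\,\|\,\cN(0,M)\big)=\tfrac12\big[\tr(M^{-1}C)-\ln\det(M^{-1}C)-P\big].
\end{equation}
Let $\tilde m$ be a nearest point to $m$ in the grid $P^{-1/2}\mathbb Z^P$. Set $K=\lceil\|C^{-1}\|\rceil$ and $\bar K=(\EE K^3)^{1/3}$.

\begin{theorem}\label{thm:beliefs}
Let $X$ have any distribution with $\bar K<\infty$.
\begin{enumerate}
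\item[(a)] For every algorithm $T$ and every integer $1\le k\le P$, there is a random matrix $M$, jointly distributed with $S$, such that $K^{-1}I_P\preceq M\preceq I_P$ and
\begin{align*}
I(M;C)&\le I(T;X)+\tfrac P2\ln(40P)+\tfrac{(k+2)P}2\ln(2\bar K),\\
\EE d(C,M)&\le L(T)+2P\sqrt{\bar K^3/k}.
\end{align*}
\item[(b)] If a positive definite matrix $M$ is drawn from any kernel given $C$, then $T=(\tilde m,M)$ satisfies
\[
I(T;S\mid W)\le I(M;C)+\tfrac P2\ln(40P),\qquad L(T)\le\EE d(C,M)+\tfrac18\EE\|M^{-1}\|.
\]
\end{enumerate}
\end{theorem}

When $\bar K$ is bounded, the choice $k=\lceil P^{2/3}\rceil$ makes the errors in (a) smaller than the scales $P^2$ and $P$ by a factor of order $P^{-1/3}$. The IB then becomes a rate-distortion problem for the matrix $C$ under Stein's loss.

The proof is in Appendix~\ref{app:beliefs}. If a belief beats its Gaussian approximation, then the Hessian of its smoothed log density, evaluated at one suitably drawn vector, correlates with the unknown part of $C$. Revealing that vector costs only $O(P)$ nats and improves the estimate of $C$ by a fixed amount. This can happen only a bounded number of times. The argument borrows the idea of low-complexity gradients from nonlinear large deviations~\cite{cd,eldan} and the idea of repeated conditioning from pinning lemmas~\cite{montanari,rt}.

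\section{Information content of optimal algorithms}\label{sec:frontier}

We now let $N,P\to\infty$ with $N/P\to n\in(0,\infty)$ and $\omega,\sigma$ fixed. We keep the symbol $\lambda$ for its limit $\sigma^2/(n\omega^2)$.

\bfpar{Invariant designs}We call the design \emph{invariant} if the following conditions hold.
\begin{itemize}
\item The law of $\Psi$ is unchanged by orthogonal conjugation.
\item The empirical spectral distribution of $\Psi$ converges weakly, in probability, to a deterministic limit.
\item $\sup_P\EE\|\Psi\|^3<\infty$, and $\|\Psi\|$ is below some constant with probability tending to one.
\end{itemize}
Independent standard Gaussian inputs are the main example~\cite{bs}. For an invariant design the spectrum of $C$ converges to a law $\rho$ with compact support in $(0,1]$, and
\[
I(S;W)/P\to\cI\equiv-\tfrac12\textstyle\int\ln c\,d\rho(c).
\]

\bfpar{Spherical integrals}We use the following theorem of Guionnet and Zeitouni~\cite{gz}. If $A_P$ and $C_P$ are deterministic symmetric matrices with uniformly bounded norms, and their spectral distributions converge weakly to $\nu$ and $\rho$, then the limit
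\begin{equation}\label{eq:hciz}
\mathcal J_g(\nu,\rho)=\lim_{P\to\infty}\frac1{P^2}\ln\int\exp\Big[-\frac{gP}2\tr(A_POC_PO\tran)\Big]dO
\end{equation}
exists and depends only on $g$, $\nu$ and $\rho$. Here $dO$ is the Haar probability measure on the orthogonal group. The limit is described by a one-dimensional hydrodynamic variational problem~\cite{matytsin,gz}, and it also governs the denoising of large matrices~\cite{maillard}. For laws with compact support in $(0,\infty)$ we define
\begin{equation}
\Phi_g(\nu,\rho)=-\mathcal J_g(\nu,\rho)-\frac g2\Big[1+\int\ln a\,d\nu(a)+\int\ln c\,d\rho(c)\Big].
\end{equation}

\subsection{Exact frontier}

\begin{theorem}\label{thm:frontier}
For an invariant design and all $g,\ell>0$,
\begin{equation}\label{eq:main}
F_P(g)\to\cF(g)\equiv\min_\nu\Phi_g(\nu,\rho),\qquad
R_P(\ell)\to\cR(\ell)\equiv\sup_{g>0}\,[\cF(g)-g\ell],
\end{equation}
where $\nu$ ranges over probability measures with compact support in $(0,\infty)$. The function $\cR$ is finite, convex and continuous. Both limits are unchanged if $I(T;S\,|\,W)$ is replaced by $I(T;X)$.
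\end{theorem}

The proof is in Appendix~\ref{app:frontier}. By monotonicity and continuity, when $\cI>0$ the least residual information at a relevance level $\mu<1$ is $P^2\,\cR((1-\mu)\cI)+o(P^2)$. The last sentence of the theorem says what must be memorized. On this scale the necessary residual bits all concern the inputs, which by themselves say nothing about $W$.

\itpar{Optimal algorithm}The proof identifies an algorithm that attains $\cF(g)$. Fix a positive diagonal matrix $D$ whose spectrum approximates a minimizer $\nu$. Given the data, draw a rotation from the Gibbs distribution
\begin{equation}\label{eq:alg}
Q(dO\mid S)\propto\exp\Big[-\frac{gP}2\tr(ODO\tran C)\Big]dO,
\end{equation}
and report the belief $\cN(\tilde m,OD^{-1}O\tran)$. The eigenvalues of the reported covariance are chosen before training. Only its eigenvectors are learned.

\subsection{Price of a relevant bit}

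Let $\bar c=\int c\,d\rho(c)$. This is the limiting error $\EE\|W-m\|^2/P$ of optimally tuned ridge regression. Let $c_+$ be the top of the support of $\rho$, and set
\begin{equation}
\ell_c=\cI-\tfrac12\ln(1/\bar c).
\end{equation}

\begin{theorem}\label{thm:price}
For an invariant design, $\cR(\ell)=0$ when $\ell\ge\ell_c$, and
\begin{equation}\label{eq:price}
\cR(\ell_c-\Delta)\ge\frac{\bar c}{c_+}\,\Delta\qquad\text{for }0\le\Delta<\ell_c.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:price}. The rounded ridge estimate $\tilde m$ has entropy $O(P\ln P)$, and Theorem~\ref{thm:beliefs}(b) with $M=\bar cI_P$ shows that it reaches $\ell_c$. To leading order, every further relevant bit costs at least $P\bar c/c_+$ residual bits. These further bits do not reduce the squared error, which $m$ already minimizes. They tell the reader of the model in which directions the estimate is reliable.

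For example, take standard Gaussian inputs with $n=1$ and $\omega=\sigma$. Then $\bar c=(\sqrt5-1)/2$, and $\ell_c$ corresponds to a relevance level of about $0.83$. No algorithm with $o(P^2)$ residual information can exceed this level in the limit.

\section{Gaussian inputs}\label{sec:gauss}

\subsection{Isotropic covariates}

Let the inputs be independent $\cN(0,I_P)$ vectors. Write $\pi_g$ for the Marchenko-Pastur law, the limiting spectrum of $ZZ\tran/k$ when $Z\in\mathbb R^{P\times k}$ is standard Gaussian and $k/P\to g$. The limiting spectrum of $\Psi$ is $\pi_n$.

\itpar{Underparametrized regime}For $g>1$ define
\begin{equation}\label{eq:elem}
\ell_0(g)=\tfrac12\big[1+(g-1)\ln(1-\tfrac1g)\big],\qquad
\chi(g)=\tfrac12\big[(g^2-1)\ln(1-\tfrac1g)-\ln g+g\big].
\end{equation}
As $g$ grows from $1$ to $\infty$, $\ell_0(g)$ decreases from $1/2$ to $0$.

\begin{theorem}\label{thm:closed}
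For standard Gaussian inputs with $n>1$, and every $g>1$,
\begin{equation}\label{eq:closed}
\cR(\ell_0(g))\ \ge\ \frac12\Big[\chi(n)-\chi(g)-\int\ln\Big(1+\frac\lambda\psi\Big)d\pi_n(\psi)\Big].
\end{equation}
There is a finite $g_*=g_*(n,\lambda)$ such that equality holds for all $g>g_*$.
\end{theorem}

Thus Eq~\eqref{eq:closed} is the exact frontier on a whole interval of relevance levels ending at one. Its right side equals $\frac12[\cX(\rho)-\cX(\pi_g)]$, where
\begin{equation}
\cX(\alpha)=\iint\ln\frac{|x-x'|}{\sqrt{xx'}}\,d\alpha(x)\,d\alpha(x')
\end{equation}
is a scale-invariant form of Voiculescu's free entropy~\cite{hp}. The inequality is a matrix analog of Shannon's lower bound in rate-distortion theory~\cite{shannon}. It is tight when $\rho$ is the limiting spectrum of a sample covariance of $gP$ draws from some Gaussian belief. In Appendix~\ref{app:closed} we construct the spectrum of that belief by running the Marchenko-Pastur map backwards.

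\itpar{Overparametrized regime}When $n<1$, the law $\rho$ has an atom of mass $1-n$ at $c_+=1$. The slope in Eq~\eqref{eq:price} is therefore at least $1-n$. This bound becomes exact as the noise vanishes.

\begin{theorem}\label{thm:lownoise}
Consider standard Gaussian inputs, and let $\sigma\to0$ at fixed $n$ and $\omega$, after the high-dimensional limit.
\begin{enumerate}
\item[(a)] If $n<1$, then $\cR(\ell_c-\Delta)\to(1-n)\Delta$ for every fixed $\Delta\ge0$.
\item[(b)] For every $n>0$ and $\mu\in(0,1)$,
\begin{equation}\label{eq:peak}
\cR\big((1-\mu)\cI\big)=\frac\mu2\,n\max(0,1-n)\,\ln\frac{\omega^2}{\sigma^2}+O(1),
\end{equation}
where the implied constant may depend on $n$ and $\mu$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lownoise}. Part (a) says that the limiting frontier is a straight line. Each relevant bit beyond those in $\tilde m$ costs $(1-n)P\sim P-N$ residual bits.

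\itpar{Relation to double descent}The coefficient in Eq~\eqref{eq:peak} is largest at $n=1/2$ and vanishes at $n=1$. The reason is geometric. Nearly noiseless data determine $W$ accurately on the span of the inputs, and a model can pass on this knowledge only by describing that span. The set of possible spans has dimension $N(P-N)$. At the interpolation threshold the span is the whole space and needs no description.

The dependence on noise also reverses. For $n<1$ and fixed $\mu<1$, the fixed-design formulas of Ref~\cite{ns} give a residual information per parameter of order $\lambda^{1-\mu}$, which vanishes with the noise. With random inputs, the memorization required at the same relevance level diverges as the noise vanishes.

\subsection{Anisotropic covariates}

In the fixed design, anisotropy can produce additional peaks~\cite{ns}. With random inputs, bounded anisotropy leaves the leading low-noise term unchanged.

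\begin{corollary}\label{cor:aniso}
Let the inputs be independent $\cN(0,\Sigma)$ vectors, where $\Sigma$ is deterministic and $s^{-1}I_P\preceq\Sigma\preceq sI_P$ for a constant $s$. Let $\cR$ be the frontier for standard Gaussian inputs. For $\ell>\ln s$, every limit point of $R_P(\ell)$ lies between $\cR(\ell+\ln s)$ and $\cR(\ell-\ln s)$. The upper and lower limits of the frontier at relevance level $\mu\in(0,1)$ both obey Eq~\eqref{eq:peak}, with an implied constant that may also depend on $s$.
\end{corollary}

\section{Conclusion \& Outlook}

For Gaussian linear regression with an invariant random design, we have determined the optimal trade-off between relevant and residual information on the scale $P^2$. An optimal algorithm reports a ridge estimate together with a compressed posterior covariance, and its residual bits are spent on the inputs. For Gaussian inputs at low noise, the leading term of this cost peaks at half the interpolation threshold. The proximity of the fixed-design peak to the double descent peak is therefore not a general property of optimal learning.

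Several questions remain. We have not determined lower-order terms, including the size of the residual information where $\cR$ vanishes. Outside the regimes of Sec~\ref{sec:gauss} our solution is variational, and we do not know the minimizing spectrum. In scalar rate-distortion theory, optimal reproductions are typically discrete when Shannon's bound is not tight~\cite{rose}, which suggests a sequence of transitions in which the eigenvalues of the reported covariance split. Finally, Theorem~\ref{thm:beliefs} relies on Gaussian posteriors. For classification, an optimal belief may have to retain individual examples as well as their second moments.

\appendix

\section{Optimality of Gaussian beliefs}\label{app:beliefs}

Here we prove Theorem~\ref{thm:beliefs}. Let $q=m-\tilde m$, so that $\|q\|\le1/2$. Since $\EE m_i^2\le1$, the integer $\sqrt P\,\tilde m_i$ has second moment at most $(\sqrt P+1/2)^2$. An integer variable with second moment $v$ has entropy at most $\frac12\ln[2\pi e(v+\frac1{12})]$. A positive integer variable with mean $v$ has entropy at most $1+\ln v$. Hence
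\begin{equation}\label{eq:ent}
H(\tilde m)\le\tfrac P2\ln(40P),\qquad H(K)\le1+\ln\bar K\le\tfrac32\ln(2\bar K).
\end{equation}

For part (b), we have $I(T;S\,|\,W)\le I(T;S)\le I(M;C)+H(\tilde m)$. Moreover
\[
L(T)=\EE\KL(P_{W|S}\|P_{W|T})\le\EE\KL\big(\cN(m,C)\,\|\,\cN(\tilde m,M)\big)=\EE\big[d(C,M)+\tfrac12q\tran M^{-1}q\big],
\]
which gives the second bound. The rest of this appendix proves part (a).

\bfpar{The log density}Let $T_0=(T,\tilde m,K)$, and let $f$ be the logarithm of the conditional density of $W-\tilde m$ given $T_0$. This density is a mixture of densities $\cN(q,C)$ with $\|q\|\le1/2$ and $K^{-1}I_P\preceq C\preceq I_P$. Thus $f$ is smooth, and $\nabla f(w)$ is a weighted average of the vectors $-C^{-1}(w-q)$. In particular
\begin{equation}\label{eq:grad}
\|\nabla f(w)\|\le K(\|w\|+\tfrac12).
\end{equation}
For $K^{-1}I_P\preceq B\preceq I_P$ define $\phi(B)=\EE_\xi f(B^{1/2}\xi)$, where $\xi\sim\cN(0,I_P)$. The functions $f$ and $\phi$ are determined by $T_0$. Because $e^f$ is a probability density, nonnegativity of relative entropy gives
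\begin{equation}\label{eq:gibbs}
\phi(B)\le-\tfrac12\ln\det(2\pi eB).
\end{equation}
Given $(S,T_0)$, the vector $W-\tilde m$ has law $\cN(q,C)$. By Eq~\eqref{eq:grad}, removing the shift $q$ changes the mean of $f$ by at most $K(\sqrt P+1)/2\le K\sqrt P$. The differential entropy therefore obeys
\begin{equation}\label{eq:h}
h(W\mid T)\ge h(W\mid T_0)=-\EE f(W-\tilde m)\ge-\EE\phi(C)-\bar K\sqrt P.
\end{equation}

\bfpar{The smoothed Hessian}Set $\tau=1/(2K)$ and
\[
\Xi(w)=\nabla^2\,\EE_\xi f(w+\sqrt\tau\,\xi)=\tau^{-1/2}\,\EE_\xi\big[\nabla f(w+\sqrt\tau\,\xi)\,\xi\tran\big].
\]
The coordinates of $\xi$ are orthonormal in $L^2$, so Bessel's inequality bounds the Frobenius norm by $\|\Xi(w)\|_F^2\le\tau^{-1}\EE_\xi\|\nabla f(w+\sqrt\tau\xi)\|^2$. If $V\sim\cN(0,B-\tau I_P)$ with $B$ as above, then $V+\sqrt\tau\xi\sim\cN(0,B)$, and Eq~\eqref{eq:grad} yields
\begin{equation}\label{eq:hess}
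\EE_V\|\Xi(V)\|_F^2\le2K^3(\sqrt P+\tfrac12)^2\le\tfrac92K^3P.
\end{equation}

\bfpar{Refinement}We define $T_1,\dots,T_k$ recursively. Let $M_j=\EE[C\,|\,T_j]$. Since $T_j$ determines $K$, we have $K^{-1}I_P\preceq M_j\preceq I_P$. Given $(S,T_j)$, draw $t$ uniformly from $[0,1]$, draw
\[
V_j\sim\cN\big(0,\ (1-t)M_j+tC-\tau I_P\big),
\]
and set $T_{j+1}=(T_j,V_j)$. The covariance above has its eigenvalues in $[\tau,1]$, so this Gaussian has relative entropy at most $\frac P2\ln(2K)$ with respect to $\cN(0,I_P)$. By convexity the same holds after averaging over $t$. Hence $I(V_j;S\,|\,T_j)\le\frac P2\ln(2\bar K)$. For every $j<k$, data processing and the chain rule give
\[
I(M_j;C)\le I(T_j;X)\le I(T;X)+H(\tilde m)+H(K)+\tfrac{(k-1)P}2\ln(2\bar K).
\]
With Eq~\eqref{eq:ent}, this is the first bound in part (a).

For the second bound, we differentiate $\phi$ along the segment from $M_j$ to $C$. The Gaussian interpolation formula gives
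\[
\phi(C)-\phi(M_j)=\tfrac12\EE\big[\tr\big(\Xi(V_j)(C-M_j)\big)\,\big|\,S,T_j\big].
\]
Both $\Xi(V_j)$ and $M_j$ are determined by $T_{j+1}$. We may therefore replace $C$ by $M_{j+1}$ after taking expectations. By Cauchy-Schwarz and Eq~\eqref{eq:hess},
\[
\EE[\phi(C)-\phi(M_j)]=\tfrac12\EE\tr\big(\Xi(V_j)(M_{j+1}-M_j)\big)\le\tfrac12\Big(\tfrac92\bar K^3P\ \EE\|M_{j+1}-M_j\|_F^2\Big)^{1/2}.
\]
The matrices $M_j$ form a martingale, so
\[
\sum_{j<k}\EE\|M_{j+1}-M_j\|_F^2\le\EE\|C-\tfrac12I_P\|_F^2\le P/4.
\]
Choose $j<k$ whose term is at most $P/(4k)$, and put $M=M_j$. Then $\EE\phi(C)\le\EE\phi(M)+P\sqrt{\bar K^3/k}$. Since $k\le P$, Eqs~\eqref{eq:gibbs} and~\eqref{eq:h} give
\[
h(W\mid T)\ge\tfrac12\EE\ln\det(2\pi eM)-2P\sqrt{\bar K^3/k}.
\]
Finally $L(T)=h(W\,|\,T)-\frac12\EE\ln\det(2\pi eC)$, and $\EE\tr(M^{-1}C)=P$ because $\EE[C\,|\,M]=M$. This proves the second bound.\qed

\section{Information content of optimal algorithms}\label{app:frontier}

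Here we prove Theorem~\ref{thm:frontier}. For positive definite $A$ and $C$ let
\[
\Phi_{P,g}(A,C)=-P^{-2}\ln\int\exp\big[-gP\,d(OCO\tran,A^{-1})\big]dO\ \ge0.
\]
This quantity depends only on the two spectra. By Eq~\eqref{eq:hciz},
\begin{equation}\label{eq:conv}
\Phi_{P,g}(A_P,C_P)\to\Phi_g(\nu,\rho)
\end{equation}
whenever the spectra stay in a compact subset of $(0,\infty)$ and converge to $\nu$ and $\rho$. The same holds along subsequences. It also holds if $g$ is replaced by $g_P\to g$, since the ratio $g_P/g$ can be absorbed into $A_P$ in Eq~\eqref{eq:hciz}. For an invariant design $\bar K$ is bounded, and there is a constant $K_0\ge1$ with $\Pr(K>K_0)\to0$.

\bfpar{Lower bound}Given any $T$, take $M$ from Theorem~\ref{thm:beliefs}(a) with $k=\lceil P^{2/3}\rceil$. Let $A=M^{-1}$ if $\|M^{-1}\|\le K_0$, and let $A=I_P$ otherwise. The second case requires $K>K_0$, and $d(C,I_P)\le\frac P2\ln K$. The replacement therefore adds only $o(P)$ to the expected loss. Uniformly in $T$,
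\[
I(T;X)+gP\,L(T)\ge I(A;C)+gP\,\EE d(C,A^{-1})-o(P^2).
\]
Let $\Lambda$ be the spectrum of $C$. Then $I(A;C)\ge I(A;C\,|\,\Lambda)$, and given $\Lambda$ the matrix $C$ is uniform on its orthogonal orbit. The Gibbs variational principle, applied for each value of $(A,\Lambda)$, gives
\[
I(A;C\mid\Lambda)+gP\,\EE d(C,A^{-1})\ge P^2\,\EE\Phi_{P,g}(A,C)\ge P^2\,\EE\min_{I_P\preceq A'\preceq K_0I_P}\Phi_{P,g}(A',C).
\]
Consider a deterministic sequence $C_P$ as in Eq~\eqref{eq:conv}. Along it, the last minimum converges to the minimum of $\Phi_g(\nu,\rho)$ over laws $\nu$ on $[1,K_0]$, and the latter is attained. Indeed, every such law is a limit of spectra, and every sequence of minimizing spectra has a weakly convergent subsequence. For the random matrix $C$, the convergence therefore holds in probability. Fatou's lemma yields
\begin{equation}\label{eq:low}
\liminf_{P\to\infty}P^{-2}\inf_T\,[I(T;X)+gP\,L(T)]\ge\min_{\nu\text{ on }[1,K_0]}\Phi_g(\nu,\rho).
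\end{equation}

\bfpar{Upper bound}Fix any $\nu$ with compact support in $(0,\infty)$. Let $D$ be diagonal, with entries in that support and spectrum converging to $\nu$. Draw $O$ from Eq~\eqref{eq:alg} and set $M=OD^{-1}O\tran$. The information $I(M;C)$ is at most the expected relative entropy of Eq~\eqref{eq:alg} with respect to Haar measure. The equality case of the Gibbs principle gives
\[
I(M;C)+gP\,\EE d(C,M)\le P^2\,\EE\Phi_{P,g}(D,C).
\]
The bound $\Phi_{P,g}(D,C)\le\frac g2(\|D\|+\ln\|D^{-1}\|+\ln K)$ provides uniform integrability. By Eq~\eqref{eq:conv} and Theorem~\ref{thm:beliefs}(b), $\limsup F_P(g)\le\Phi_g(\nu,\rho)$. Together with Eqs~\eqref{eq:inputs} and~\eqref{eq:low}, this proves the first limit in Eq~\eqref{eq:main} for both measures of memorization. It also shows that the minimum is attained.

\bfpar{Legendre transform}The function $R_P$ is nonincreasing. It is convex because an algorithm can toss a coin to choose between two kernels and report the outcome.

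We next check that $R_P(\ell)$ is bounded for large $P$ at each $\ell>0$. For $\epsilon<1$, the symmetric matrices of norm at most one have an $\epsilon$-net of size at most $(3/\epsilon)^{P(P+1)/2}$. Let $M$ be a net point within $\epsilon$ of $C$, plus $2\epsilon I_P$. Then $C+\epsilon I_P\preceq M\preceq C+3\epsilon I_P$, so $d(C,M)\le\frac32\epsilon KP$. Theorem~\ref{thm:beliefs}(b) with small $\epsilon$ gives the claim.

Applying this claim at $\ell/2$ shows that $R_P$ has a supporting line at $\ell$ whose slope is bounded in $P$. Hence $R_P(\ell)=\sup_{g\ge0}[F_P(g)-g\ell]$, and the supremum is attained in a bounded interval. The functions $F_P$ are concave and nondecreasing, with $0\le F_P(g)\le gI(S;W)/P$. They are thus uniformly Lipschitz and converge uniformly on bounded intervals. This proves the second limit in Eq~\eqref{eq:main}. The limit is finite and convex on $(0,\infty)$, hence continuous. The version with $I(T;X)$ follows from Eqs~\eqref{eq:inputs} and~\eqref{eq:low}.\qed

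\section{Price of a relevant bit}\label{app:price}

Here we prove Theorem~\ref{thm:price}. If $\nu$ is the point mass at $1/\bar c$, then $\Phi_g(\nu,\rho)=g\ell_c$. Thus $\cF(g)\le g\ell_c$, and $\cR(\ell)=0$ for $\ell\ge\ell_c$. For Eq~\eqref{eq:price} it suffices to show that $\cF(g_0)\ge g_0\ell_c$ at $g_0=\bar c/c_+$.

Choose diagonal matrices $C_P$ with entries in the support of $\rho$ and limiting spectrum $\rho$. Shrink them by a factor $1-O(1/P)$ so that $k=\tr C_P/c_+$ is an integer. Then $k/P\to g_0$. The diagonal of $C_P/c_+$ lies in $[0,1]^P$ and sums to $k$, so this matrix is a convex combination of coordinate projections of rank $k$.

Let $Z\in\mathbb R^{P\times k}$ be standard Gaussian, and let $\Pi$ project onto its column space. Then $\Pi$ is a uniformly random projection of rank $k$, and $\EE[ZZ\tran\,|\,\Pi]=P\,\Pi$ by rotational invariance. Fix $A\succ0$, and set $\bar c_P=\tr C_P/P$ and $B=\bar c_PA$. Applying Jensen's inequality first to the convex combination and then to the conditional expectation, we obtain
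\[
\int e^{-\frac k2\tr(AOC_PO\tran)}dO\ \le\ \EE e^{-\frac P2\tr(B\Pi)}\ \le\ e^{-\frac{kP}2}\,\EE e^{-\frac12\tr[(B-I_P)ZZ\tran]}\ =\ e^{-\frac{kP}2}(\det B)^{-\frac k2}.
\]
When we insert this bound into the definition of $\Phi_{P,k/P}$, the terms in $\det A$ cancel:
\[
\Phi_{P,k/P}(A,C_P)\ge\frac k{2P}\Big[\ln\bar c_P-\frac1P\ln\det C_P\Big].
\]
The right side tends to $g_0\ell_c$. By Eq~\eqref{eq:conv}, $\Phi_{g_0}(\nu,\rho)\ge g_0\ell_c$ for every $\nu$.\qed

\section{Closed form of the frontier}\label{app:closed}

Here we prove Theorem~\ref{thm:closed}. Fix $g>1$ and let $k=\lceil gP\rceil$. Let $A_P$ have limiting spectrum $\nu$, with eigenvalues in a fixed compact subset of $(0,\infty)$. Let $C'=k^{-1}\sum_{a\le k}V_aV_a\tran$, where the $V_a$ are independent $\cN(0,A_P^{-1})$ vectors. For a law $\alpha$ with compact support in $(0,\infty)$, write $u_\alpha(y)=y\int(y-a)^{-1}d\alpha(a)$. We use two standard results.

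\begin{enumerate}
\item[(i)] \emph{Marchenko-Pastur and Bai-Yin theorems}~\cite{bs}. With probability tending to one, the eigenvalues of $C'$ lie in a fixed compact subset of $(0,\infty)$. The spectrum of $C'^{-1}$ converges in probability to a law $\alpha$ that satisfies, near $y=0$,
\begin{equation}\label{eq:mp}
u_\alpha(y)=u_\nu\big(y\,[1-u_\alpha(y)/g]\big).
\end{equation}
This is the usual Marchenko-Pastur equation at the spectral parameter $1/y$. It determines the local inverse of $u_\alpha$ at zero, and hence determines $\alpha$.

\item[(ii)] \emph{Vandermonde asymptotics}~\cite{bag,hp}. Let $\beta$ be a law with bounded density, supported in the interior of a compact interval $J$. Let $U_\delta$ be the set of $x\in J^P$ whose empirical measure is within $\delta$ of $\beta$ in the bounded Lipschitz metric. As $\delta\to0$, the upper and lower limits in $P$ of $P^{-2}\ln\int_{U_\delta}\prod_{i<j}|x_i-x_j|\,dx$ both tend to $\frac12\iint\ln|x-x'|\,d\beta\,d\beta$.
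\end{enumerate}

\bfpar{Two integrals}Parametrize the support of $\pi_g$ by $x=1+r^2+2r\cos\theta$, with $r=g^{-1/2}$ and $\theta\in[0,\pi]$. Then $d\pi_g=2\sin^2\theta\,d\theta/(\pi x)$. The mean of $\cos\theta$ is $-r/2$, and for $j\ge2$ the mean of $\cos j\theta$ is $-\frac12(1-r^2)(-r)^{j-2}$. We insert these values into the expansions
\[
\ln x=-\sum_{j\ge1}\frac{2(-r)^j}j\cos j\theta,\qquad \ln|x-x'|=\ln r-\sum_{j\ge1}\frac2j\cos j\theta\cos j\theta'.
\]
Summing the series gives
\begin{equation}\label{eq:ints}
\textstyle\int\ln x\,d\pi_g(x)=-2\ell_0(g),\qquad\cX(\pi_g)=\chi(g).
\end{equation}
The functional $\cX$ is invariant under scaling and inversion, and $\rho$ is the law of $\lambda/(\lambda+\psi)$ under $\pi_n$. Therefore
\begin{equation}\label{eq:Xrho}
\cX(\rho)=\chi(n)-\textstyle\int\ln(1+\lambda/\psi)\,d\pi_n(\psi).
\end{equation}

\bfpar{Lower bound}The Wishart density of $C'$ is proportional to $(\det C')^{-(P+1)/2}\exp[-k\,d(C',A_P^{-1})]$, with a constant that does not depend on $A_P$. The eigenvalues of $C'$ thus have density
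\[
\mathcal Z_P^{-1}\prod_{i<j}|x_i-x_j|\ \prod_ix_i^{-(P+1)/2}\ \exp\big[-P^2\Phi_{P,k/P}(A_P,\operatorname{diag}x)\big],
\]
where $\mathcal Z_P$ does not depend on $A_P$ either. Take $J\subset(0,\infty)$ in (ii). Since Eq~\eqref{eq:conv} holds for every admissible sequence, $\Phi_{P,k/P}(A_P,\operatorname{diag}x)$ approaches $\Phi_g(\nu,\beta)$ uniformly on $U_\delta$, as $P\to\infty$ and then $\delta\to0$. In this iterated limit,
\begin{equation}\label{eq:ldp}
P^{-2}\ln\big[\mathcal Z_P\Pr(U_\delta)\big]\to\tfrac12\cX(\beta)-\Phi_g(\nu,\beta).
\end{equation}
First take $A_P=I_P$ and $\beta=\pi_g$. Then $\Pr(U_\delta)\to1$ and $\Phi_g(\nu,\beta)=g\ell_0(g)$, so $P^{-2}\ln\mathcal Z_P\to\frac12\chi(g)-g\ell_0(g)$. Next take any $\nu$ and $\beta=\rho$, which has a bounded density because $n>1$. Since probabilities are at most one,
\begin{equation}\label{eq:slb}
\Phi_g(\nu,\rho)\ge\cF_0(g)\equiv\tfrac12[\cX(\rho)-\chi(g)]+g\ell_0(g).
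\end{equation}
Equation~\eqref{eq:closed} follows from Eq~\eqref{eq:Xrho} and $\cR(\ell_0(g))\ge\cF(g)-g\ell_0(g)$.

If $\rho$ is the limiting spectrum of $C'$, then $\Pr(U_\delta)\to1$ for large enough $J$, and Eq~\eqref{eq:slb} is an equality. Suppose that such a $\nu$ exists for every $g>g_*$. Then $\cF=\cF_0$ on $(g_*,\infty)$. Equation~\eqref{eq:elem} gives $\chi'=2g\ell_0'$, so $\cF'(g)=\ell_0(g)$ there. Since $\cF$ is concave, the supremum that defines $\cR(\ell_0(g))$ is attained at $g$, and Eq~\eqref{eq:closed} is an equality. It remains to construct $\nu$.

\bfpar{The optimal spectrum}Now let $r=n^{-1/2}<1$, and define
\[
y(\zeta)=1+\frac{(1+r\zeta)(1+r/\zeta)}\lambda,\qquad G(\zeta)=\frac{\lambda\zeta}{r(1+r\zeta)},\qquad u=yG.
\]
Let $\alpha$ be the law of $1+\psi/\lambda$ under $\pi_n$, which is the limiting spectrum of $C^{-1}$. The map $y$ sends the punctured unit disk conformally onto the complement of the support of $\alpha$. The Cauchy transform $\mathcal G$ of $\pi_n$ satisfies $z=1/\mathcal G+1/(1-r^2\mathcal G)$, and so $G(\zeta)$ is the Cauchy transform of $\alpha$ at $y(\zeta)$. Thus $u(\zeta)=u_\alpha(y(\zeta))$ in the punctured disk. The function $u$ is holomorphic for $|\zeta|<1/r$, and $u(0)=1$.

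Fix $R\in(1,1/r)$ and take $g>\max_{|\zeta|\le R}|u|$. Put
\[
y_g=y\,(1-u/g),\qquad G_g=G/(1-u/g).
\]
We claim that, for large $g$, the value $G_g(\zeta)$ is the Cauchy transform of a probability law at $y_g(\zeta)$.

Write $\zeta=te^{i\theta}$ with $1/R\le t\le R$. Since $yu$ is real on the real axis, $\Imag(yu)/\sin\theta$ extends to a smooth function on this annulus, and
\[
\frac{\Imag y_g}{\sin\theta}=\frac r\lambda\Big(t-\frac1t\Big)-\frac1g\,\frac{\Imag(yu)}{\sin\theta}.
\]
For large $g$ the right side has a positive $t$-derivative and a unique zero $t_g(\theta)$. This zero is smooth, even and periodic in $\theta$, and it tends to one uniformly as $g\to\infty$. It traces a Jordan curve $\Gamma$, symmetric under conjugation, on which $y_g$ is real. The image $J_g=y_g(\Gamma)$ is a compact interval that approaches the support of $\alpha$. In particular $J_g\subset(0,\infty)$ for large $g$.

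Inside $\Gamma$ the function $y_g$ has a single simple pole, at zero. For $w\notin J_g$, the curve $y_g(\Gamma)$ does not wind around $w$. By the argument principle, $y_g(\zeta)=w$ has exactly one solution $\zeta(w)$ inside $\Gamma$, counted with multiplicity. The map $\zeta(w)$ is therefore holomorphic and commutes with conjugation. It is nonreal for nonreal $w$, and $\zeta(w)\sim r(1-1/g)/(\lambda w)$ at infinity. It thus sends the upper half plane into the lower one.

On the disk $|\zeta|\le R$, the derivative of $G_g$ converges uniformly to that of $G$ as $g\to\infty$. The divided difference $\Imag G_g/\Imag\zeta$ then converges uniformly to $\lambda/(r|1+r\zeta|^2)$, and is positive for large $g$. Hence $w\mapsto G_g(\zeta(w))$ is holomorphic off $J_g$, is real on $\mathbb R\setminus J_g$, and sends the upper half plane into the lower one. Also $wG_g(\zeta(w))=u(\zeta(w))\to1$ at infinity. By Nevanlinna's representation theorem, this function is the Cauchy transform of a probability law $\nu$ on $J_g$.

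Finally, let $\zeta_0$ be the point of the open unit disk where $y(\zeta_0)=0$. For large $g$ it lies inside $\Gamma$. For $\zeta$ near $\zeta_0$ we have $y_g(\zeta)\notin J_g$, and therefore
\[
u_\nu\big(y\,[1-u/g]\big)=y_gG_g=u=u_\alpha(y).
\]
This is Eq~\eqref{eq:mp}. Thus $C'^{-1}$ has limiting spectrum $\alpha$, and $C'$ has limiting spectrum $\rho$.\qed

\section{Low noise limit}\label{app:lownoise}

Here we prove Theorem~\ref{thm:lownoise} and Corollary~\ref{cor:aniso}. We establish Eq~\eqref{eq:peak} more generally for $\ell=(1-\mu)\cI+O(1)$. Each construction of $M$ below bounds $\cR$ through Theorem~\ref{thm:beliefs}(b) and the continuity of $\cR$.

\bfpar{The case $n<1$}Since $c_+=1$ and $\bar c\ge1-n$, Theorem~\ref{thm:price} gives
\begin{equation}\label{eq:lo}
\cR(\ell_c-\Delta)\ge(1-n)\Delta.
\end{equation}
For an upper bound, fix $\theta\in(0,n)$ and $\epsilon\in[\lambda,1]$, and let $j=\lfloor\theta P\rfloor$. Let $\Pi$ project onto the span of the inputs, which is the range of $I_P-C$, and write $\Pi^\perp=I_P-\Pi$. Draw an independent standard Gaussian $Z\in\mathbb R^{P\times j}$, set $V=(\Pi+\sqrt\epsilon\,\Pi^\perp)Z$, and let $Q$ project onto the column space of $V$. Comparing each column of $V$ with $\cN(0,I_P)$ gives
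\begin{equation}\label{eq:cost}
I(Q;C)\le\tfrac12\,j\,(P-N)\ln(1/\epsilon).
\end{equation}
We have $C\preceq\Pi^\perp+\lambda\Psi^+$, where $\Psi^+$ is the pseudoinverse. Since $V\tran V\succeq Z\tran\Pi Z$, the formula for the mean of an inverse Wishart matrix yields
\[
\EE\tr(Q\Pi^\perp)\le\epsilon\,\EE\tr\big[(Z\tran\Pi Z)^{-1}Z\tran\Pi^\perp Z\big]=\frac{\epsilon j(P-N)}{N-j-1}.
\]
By rotational symmetry, $\EE[\Pi Q\Pi\,|\,X]$ is a multiple of $\Pi$, and its trace is at most $j$. Hence
\[
\EE\tr(Q\Psi^+)\le\frac jN\,\EE\tr\Psi^+=\frac{jN}{P-N-1}.
\]
Using $\lambda\le\epsilon$ and $1-n\le\bar c$, we conclude that
\[
\limsup_{P\to\infty}\frac{\EE\tr(QC)}j\le v\equiv\epsilon\,\bar c\,e^{b_\theta-1},\qquad b_\theta=1+\ln\Big[\frac1{n-\theta}+\frac n{(1-n)^2}\Big].
\]
Now take $M=vQ+\frac{\bar c}{1-\theta}(I_P-Q)$. Then $\EE\tr(M^{-1}C)\le P+o(P)$, and so
\[
\limsup_{P\to\infty}\frac{\EE d(C,M)}P\le\cI+\frac\theta2\ln v+\frac{1-\theta}2\ln\frac{\bar c}{1-\theta}\le\ell_c-\frac\theta2\Big[\ln\frac1\epsilon-b_\theta\Big].
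\]
The last step uses $-(1-\theta)\ln(1-\theta)\le\theta$. We choose $\ln(1/\epsilon)=2\Delta/\theta+b_\theta$. With Eq~\eqref{eq:cost}, this gives, for $0\le\Delta<\ell_c$,
\begin{equation}\label{eq:up}
\cR(\ell_c-\Delta)\le(1-n)\Big(\Delta+\frac{\theta b_\theta}2\Big)\qquad\text{whenever}\quad\Delta\le\frac\theta2\Big[\ln\frac1\lambda-b_\theta\Big].
\end{equation}

As $\sigma\to0$ we have $\cI=\frac n2\ln(1/\lambda)+O(1)$ and $\ell_c=\cI+O(1)$. For fixed $\Delta$, we let $\lambda\to0$ and then $\theta\to0$ in Eq~\eqref{eq:up}. Together with Eq~\eqref{eq:lo}, this proves part (a).

For $\ell=(1-\mu)\cI+O(1)$ we have $\Delta=\ell_c-\ell=\frac{\mu n}2\ln(1/\lambda)+O(1)$. Any fixed $\theta\in(\mu n,n)$ is then admissible for small $\lambda$, so $\cR(\ell)=(1-n)\Delta+O(1)$. Since $\ln(1/\lambda)=\ln(\omega^2/\sigma^2)+\ln n$, this is Eq~\eqref{eq:peak}.

\bfpar{The case $n\ge1$}Draw $2P$ independent vectors $V_a$ from $\cN(0,C^{-1})$, and set $M^{-1}=(2P)^{-1}\sum_aV_aV_a\tran$. Then $C^{1/2}M^{-1}C^{1/2}$ is a white Wishart matrix, so $\EE d(C,M)/P\to\ell_0(2)<1/2$. Comparing each vector with $\cN(0,(1+1/\lambda)I_P)$ gives
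\[
\limsup_{P\to\infty}\frac{I(M;C)}{P^2}\le\ln(1+\lambda)-\int\ln(\lambda+\psi)\,d\pi_n(\psi)\le\ln(1+\lambda)+1.
\]
Here we use $\int\ln\psi\,d\pi_n\ge-1$, which follows from Eq~\eqref{eq:ints} for $n>1$ and is an equality at $n=1$. Thus $\cR(\ell)\le1+\ln(1+\lambda)$ for all $\ell\ge1/2$. Since $(1-\mu)\cI\to\infty$ as $\sigma\to0$, Eq~\eqref{eq:peak} follows.

\bfpar{Anisotropic inputs}Write $X=\Sigma^{1/2}Z$ with $Z\in\mathbb R^{P\times N}$ standard Gaussian, and let $\Psi_0=ZZ\tran/N$. The posterior covariance is $\Sigma^{-1/2}C_1\Sigma^{-1/2}$, where $C_1=(\Sigma^{-1}+\Psi_0/\lambda)^{-1}$. Stein's loss is invariant under a common congruence of its arguments, so compressing the posterior covariance is equivalent to compressing $C_1$.

The isotropic posterior covariance $C_0=(I_P+\Psi_0/\lambda)^{-1}$ and the matrix $C_1$ determine each other, and $s^{-1}C_0\preceq C_1\preceq sC_0$. Hence for every $M\succ0$,
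\[
d(C_1,sM)\le d(C_0,M)+P\ln s,\qquad d(C_0,sM)\le d(C_1,M)+P\ln s.
\]
Apply Theorem~\ref{thm:beliefs}(a) to one design and Theorem~\ref{thm:beliefs}(b) to the other. This transfers any algorithm between the two designs, adding $o(P^2)$ to its residual information and at most $P\ln s+o(P)$ to its lost information. The first claim of Corollary~\ref{cor:aniso} follows from the continuity of $\cR$. The available relevant informations of the two designs differ by at most $P\ln s$. The second claim therefore follows from Eq~\eqref{eq:peak} at $\ell=(1-\mu)\cI+O(1)$.\qed

\end{document}
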